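\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\title{Solving Two-Dimensional Elliptic Finite Element Systems in Time Sublinear in the Element Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\R{{\mathbb{R}}}
\newcommand\tO{\tilde{O}}
\newcommand\E{{\mathbb{E}}}
\newcommand\cG{{\mathcal G}}
\newcommand\cS{{\mathcal S}}
\newcommand\cC{{\mathcal C}}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
We study stiffness matrices of scalar elliptic problems discretized by $m$ finite elements of fixed degree. Boman, Hendrickson and Vavasis precondition such a matrix by a diagonally dominant one with condition number $\rho^2$, where $\rho$ measures the worst distortion of an element by its shape or its conductivity. This gives running time $\tO(m\rho)$. For conforming planar meshes and any $2\le r\le\rho$, we construct a randomized preconditioner with condition number at most $4\rho^2/r^2$ that is still applied in $\tO(m)$ operations. Including its construction, the running time becomes $\tO(m\rho^{(\omega-2)/(\omega-1)}+m^{1+o(1)})$, where $\omega>2$ is an exponent for matrix multiplication. With classical elimination it is $\tO(m\rho^{1/2})$. The bounds allow anisotropic conductivities and do not depend on jumps between elements, mesh grading or the domain. For anisotropic conductivities, a smaller exponent would solve certain dense systems faster than both elimination and conjugate gradients. We also show, in every fixed dimension, that $\rho$ in the bound $\tO(m\rho)$ can be replaced by the mean distortion. All bounds count expected operations in exact real arithmetic.
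\end{abstract}

\section{Introduction}
The finite element method reduces the equation $\nabla\cdot(\Theta\nabla u)=-f$ to a sparse positive definite system $Kx=f$. Boman, Hendrickson and Vavasis \cite{BHV} showed, for scalar $\Theta$, that $K$ has a diagonally dominant approximation $\bar K$ with $\kappa(K,\bar K)\le\rho^2$. The number $\rho$, defined in Section~\ref{sec:assump}, is determined by the worst single element. For linear triangles it is at most of the order of the aspect ratio. A mesh with $m$ elements is thus handled in $\tO(m\rho)$ operations, which is nearly linear only when every element is good. Their paper asks what can be done for strongly anisotropic $\Theta$, and whether the worst element must govern the estimate.

Our main result lowers the condition number in two dimensions by any factor of order $r^2\le\rho^2$, at a setup cost of roughly $mr^{\omega-2}$. The best choice of $r$ reduces the dependence of the running time on $\rho$ from $\rho$ to $\rho^{\gamma}$, where
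\[
\gamma=\frac{\omega-2}{\omega-1}.
\]
Classical elimination gives $\gamma=1/2$, and the bound $\omega<2.372$ of \cite{Alman} gives $\gamma<0.272$. The bound $9/4$ in the recent preprint \cite{OpenAI} allows any $\gamma>1/5$. As in \cite{BHV}, the condition number of $K$ itself, which can be arbitrarily large for fixed $m$ and $\rho$, plays no role.

The results are stated in Section~\ref{sec:main}. In Section~\ref{sec:first} we replace $K$ by a larger sparse matrix $G$, defined on a hierarchy of planar networks, whose ordinary condition number is of the order of the elementwise one. In Section~\ref{sec:sep} we tear this hierarchy at random so that elimination becomes cheap, and in Section~\ref{sec:second} we show that logarithmically many torn systems suffice to invert $G$. Section~\ref{sec:summary} assembles the preconditioner. Section~\ref{sec:mean} proves a bound in terms of the mean distortion, valid in any dimension. Section~\ref{sec:dense} gives evidence that $\gamma$ is the right exponent.

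The best earlier bounds known to us for general planar meshes are $\tO(m\rho)$ and the $O(m^{\omega/2})$ of nested dissection \cite{LRT,AY}. Ours is polynomially smaller than both whenever $m^\delta\le\rho\le m^{(\omega-1)/2-\delta}$ with $\delta>0$ fixed. Faster diagonally dominant solvers affect only the logarithms in the first bound. Avron et al.\ \cite{Avron} find nearly optimal diagonally dominant approximations of single elements and keep the remaining elements unapproximated, but the cost of treating those elements is not bounded in terms of $\rho$.

Several of our ingredients come from earlier work. Elimination on small pieces is combined with iteration by Koutis and Miller \cite{KM} for planar Laplacians, and by Kyng et al.\ \cite{KPSZ} for trusses. Our networks are coarsened by the method of Li and Schild \cite{LS}. The torn systems use the Robin conditions of Lions \cite{Lions}, written in terms of a contraction as by Despr\'es \cite{Despres}. Randomized Schwarz methods are studied in \cite{GO}. Random cuts that leave an easy graph are familiar from Baker's technique \cite{Baker} and from \cite{CLPP}, and separators with a few exceptional vertices appear in \cite{Dvorak}. To our knowledge, the reduction to $G$, the separator bound for the hierarchy and the convergence estimate for random tearing are new.

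\section{Support theory}
\label{sec:support}
For symmetric positive definite (SPD) matrices $A$ and $M$, let $\kappa(A,M)$ be the least ratio $b/a$ with $aM\preceq A\preceq bM$, and let $\|x\|_A^2=x^TAx$. To \emph{solve $Ax=f$ to accuracy $\epsilon\le1/2$} is to find $\tilde x$ with $\|\tilde x-x\|_A\le\epsilon\|x\|_A$. Conjugate gradients preconditioned by $M$ need $O(\kappa(A,M)^{1/2}\log(1/\epsilon))$ steps for this.

We use two further facts. First, if $W$ is symmetric and $aA^{-1}\preceq W\preceq bA^{-1}$, then $O((b/a)\log(1/\delta))$ Richardson steps with $W/b$ define a symmetric $W'$ with
\begin{equation}
(1-\delta)A^{-1}\preceq W'\preceq A^{-1}. \label{rich}
\end{equation}
Second, let $A$ be a nonsingular principal submatrix of a weighted graph Laplacian with $N$ edges. Then such a $W$ with $b/a=O(1)$ can be built with high probability, and applied, in $N\log^{O(1)}N$ operations \cite{KS}.

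Operation counts are expected values in exact real arithmetic. We fix $\omega\in(2,3]$ such that real matrices of order $N$ can be multiplied in $O(N^\omega)$ operations. SPD matrices can then be inverted at the same cost. The notation $\tO$ and the word ``polylogarithmic'' refer to powers of $\log(m\rho)$.

\section{Finite element analysis}
We use the isoparametric simplicial elements of \cite{BHV}. The dimension $d$ and the degree $p$ are fixed, and constants may depend on them. There are $m$ elements with $l$ nodes each, and $n$ nodes without a Dirichlet condition. The conductivity $\Theta$ may be a scalar or an SPD tensor.

In element $t$, choose one node as the center and join it to the other $l-1$ nodes. Let $A_t\in\R^{(l-1)\times n}$ be the arc-node incidence matrix of this star, without the Dirichlet columns. An element stiffness matrix annihilates constants. Hence
\[
K=\sum_{t=1}^m A_t^TC_tA_t,
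\]
where $C_t$ is the element stiffness matrix without the row and column of the center. The matrices $A_t$ and $C_t$ are the input to our algorithms.

\section{Condition numbers and assumptions}
\label{sec:assump}
\begin{assumption}\label{a:spd}
Every $C_t$ is positive definite, and $K$ is nonsingular.
\end{assumption}

The first condition follows from Assumptions 1--4 of \cite{BHV}. The second holds if every component of the mesh has a Dirichlet node, which can be arranged in a Neumann problem by fixing one value per component.

Choose positive diagonal matrices $\bar D_t$ and numbers $\rho_t$ with
\[
\bar D_t\preceq C_t\preceq\rho_t^2\bar D_t .
\]
We call $\rho_t$ the \emph{distortion} of element $t$, and put $\rho=\max(2,\rho_1,\ldots,\rho_m)$. Let $B$ be the matrix with block rows $B_t=\bar D_t^{1/2}A_t$. Let $H$ be block diagonal with blocks $H_t=\bar D_t^{-1/2}C_t\bar D_t^{-1/2}$. Then
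\begin{equation}
K=B^THB,\qquad \bar K=B^TB,\qquad I\preceq H\preceq\rho^2I. \label{fact}
\end{equation}

Theorem 5.1 of \cite{BHV} provides, after rescaling, a choice with
\[
\rho_t^2=O(\hat\theta\,\kappa_1^2\,\kappa_2).
\]
Here $\kappa_1$ bounds the condition of the element Jacobians, $\kappa_2$ bounds the variation of their determinants within an element, and $\hat\theta$ bounds the variation of the conductivity within an element. The constant depends on the quadrature rule. For tensors the same bound follows by comparison with the scalar case, if $\hat\theta$ bounds the ratio of the extreme eigenvalues of $\Theta$ over each element.

For linear triangles, a Laplacian on three nodes is within a factor of three of its maximum spanning tree, which is a star. So $\rho_t^2$ can also be taken within a constant factor of the optimal element approximation considered in \cite{Avron}.

The next assumption is needed for Theorem~\ref{thm:main} and its corollary.

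\begin{assumption}\label{a:planar}
We have $d=2$, and the elements are homeomorphic images of a triangle that have disjoint interiors and form a conforming mesh in the plane.
\end{assumption}

\section{The matrix approximation}
\label{sec:main}
\begin{theorem}\label{thm:main}
Let Assumptions~$\ref{a:spd}$ and $\ref{a:planar}$ hold, and let $2\le r\le\rho$. A randomized algorithm using
\[
\tO\bigl(mr^{\omega-2}+m\min\{r,m^{o(1)}\}\bigr)
\]
operations builds a linear operator that is applied in $\tO(m)$ operations. With probability at least $1-1/m$, this operator is the inverse of an SPD matrix $M$ with
\[
\kappa(K,M)\le 4\rho^2/r^2 .
\]
\end{theorem}

The matrix $M$ is in general not diagonally dominant. Taking $r=\max(2,\rho^{1/(\omega-1)})$ and running conjugate gradients gives the following.

\begin{corollary}\label{cor:main}
Under Assumptions~$\ref{a:spd}$ and $\ref{a:planar}$, the system $Kx=f$ can be solved to accuracy $\epsilon$, with probability at least $1-1/m$, in
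\[
\tO\bigl(m\rho^{(\omega-2)/(\omega-1)}\log(1/\epsilon)+m^{1+o(1)}\bigr)
\]
operations. It can also be solved in $\tO(m\rho^{1/2}\log(1/\epsilon))$ operations without fast matrix multiplication.
\end{corollary}

Apart from their effect on $\rho$, these bounds are independent of the element sizes, the vertex degrees, the shape and topology of the domain, and the location of the Dirichlet nodes. Multiplying the conductivity by a different positive number on each element leaves them unchanged.

Our second theorem does not need planarity.

\begin{theorem}\label{thm:mean}
In any fixed dimension, under Assumption~$\ref{a:spd}$, the system $Kx=f$ can be solved to accuracy $\epsilon$, with probability at least $1-1/m$, in $\tO\bigl((\rho_1+\cdots+\rho_m)\log(1/\epsilon)\bigr)$ operations.
\end{theorem}

\section{The first reduction}
\label{sec:first}
In Sections~\ref{sec:first}--\ref{sec:second} we consider a matrix $K=B^THB$ as in (\ref{fact}), but with $I\preceq H\preceq r^2I$. The general case is reduced to this one in Section~\ref{sec:summary}.

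A \emph{network} is a loopless planar multigraph of maximum degree three, with edge weights $w_e\in(0,\infty]$ and a set of \emph{grounded} vertices. Edges of infinite weight are called \emph{shorts}. A \emph{potential} is a function $u$ on the vertices that vanishes at grounded vertices and agrees at the two ends of every short. After orienting the edges, we define its \emph{gradient} $\nabla u$ to have entry $w_e^{1/2}(u(a)-u(b))$ on a finite edge $e=(a,b)$, and entry $0$ on a short.

The initial network $\Gamma_0$ is obtained as follows. Draw each star inside its element, with weights $\bar D_t$. Replace each node by a path of shorts having one vertex for each incident arc, in cyclic order, with the arcs of each element kept together. Ground the vertices that come from Dirichlet nodes. The arcs of an element and the shorts between them form a connected subgraph with fewer than $2l$ edges. We regard each remaining short as an extra element with one edge.

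The edge set $E_0$ has size $O(m)$ and is partitioned among the elements. Extend $B$ by zero rows, and $H$ by the identity, on the shorts. The gradients on $\Gamma_0$ are then exactly the vectors $Bx$.

\begin{lemma}\label{lem:piece}
Let $P$ be a connected network with at most $k$ edges and $b\ge1$ distinguished vertices, called terminals, and let $0<\delta<1$. In $(k/\delta)^{O(1)}$ operations one can construct a network $P'$ with $O(b\delta^{-2}\log2k)$ edges such that:
\begin{itemize}
\item $P'$ is a reweighted minor of $P$ in which the terminals are distinct and their degrees have not increased;
\item for every potential on either of $P$, $P'$, there is a potential on the other with the same terminal values and with a gradient at most $1+\delta$ times as long.
\end{itemize}
\end{lemma}

\begin{proof}
Li and Schild \cite[Theorem 1.2 and \S3]{LS} show that a connected weighted graph with $b$ terminals has a reweighted minor with $O(b\delta^{-2}\log2b)$ edges whose Schur complement on the terminals is within a factor $1+\delta$ of the original one. Their randomized construction takes polynomially many operations, and its success can be tested.

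Apply this after contracting the shorts of $P$ and merging any grounded vertices into one extra terminal. Then read the result on $P$ itself: deleted edges and loops are removed, contracted edges become shorts, and the other $q$ edges receive their new weights. This network has the second property.

Now delete redundant shorts until the shorts form a forest. As long as some short has a nonterminal end of degree at most two, contract it, and ground the new vertex if either end was grounded. Discard loops and isolated nonterminals. These steps preserve the second property and raise no degree. In the final forest of shorts, at most $b+2q$ vertices are terminals or touch a finite edge, and all others have degree three. So at most $2(b+2q)$ shorts remain.
\end{proof}

Put $L=\lfloor\log_2|E_0|\rfloor+1$ and $k=CL^6$, for a large constant $C$. Given $\Gamma_j$ with edge set $E_j$, partition $E_j$ into connected \emph{pieces} with at most $k$ edges. The terminals of a piece are the vertices that it shares with other pieces. By Frederickson's theorem \cite{Fred}, this can be done in $\tO(|E_j|)$ operations so that the pieces have $O(|E_j|/\sqrt k)$ terminals in total.

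Replace each piece $P$ by the network $P'$ of Lemma~\ref{lem:piece} with $\delta=1/L$, or by the empty network if $P$ has no terminals. Glue the results along the terminals and discard isolated vertices. A terminal is grounded if it is grounded in some $P'$. This gives a network $\Gamma_{j+1}$, which is a minor of $\Gamma_j$. By the choice of $k$ we have $|E_{j+1}|\le|E_j|/2$, so $E_L$ is empty.

We now define a multigraph $X$. Its vertices, called \emph{blocks}, are the elements and the pieces of all levels. Its edges, called \emph{wires}, are the members of the disjoint union of $E_0,\ldots,E_{L-1}$. The wires of an element are its edges. The wires of a piece $P$ are the edges of $P$ and of $P'$. Each wire belongs to exactly two blocks and joins them in $X$. There are $O(m)$ blocks and wires, and the maximum degree $\Delta$ of $X$ is polylogarithmic.

For a piece $P$, let $\cS_P$ be the space of pairs $(\nabla u,\nabla u')$, where $u$ and $u'$ are potentials on $P$ and $P'$ that agree at the terminals. Let $\Pi_P$ be the orthogonal projector onto $\cS_P$. Each block $\nu$ receives a matrix $G_\nu$ indexed by its wires:
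\[
G_t=H_t \ \mbox{ for an element},\qquad G_P=\Pi_P+r^2(I-\Pi_P)\ \mbox{ for a piece}.
\]
Let $G$ be the sum of these matrices, assembled over all wires. Then $I\preceq G_\nu\preceq r^2I$ and $2I\preceq G\preceq2r^2I$. The whole construction takes $\tO(m)$ operations.

\begin{lemma}\label{lem:lift}
Let $y\in\R^{E_0}$, let $\hat y$ be its extension by zero to all wires, and let $f=B^Ty$. Then
\[
(19L)^{-1/2}\|f\|_{K^{-1}}\le\|\hat y\|_{G^{-1}}\le10L^{1/2}\bigl(\|f\|_{K^{-1}}+\|y\|/r\bigr).
\]
\end{lemma}

\begin{proof}
For a vector $z$ on the wires, write $z_j$ for its part on $E_j$. Note that $(1+1/L)^L<3$.

Let $x=K^{-1}f$, and let $u_0$ be the corresponding potential. Transferring $u_j$ piece by piece gives a potential $u_{j+1}$ on $\Gamma_{j+1}$. The vector $z$ with $z_j=\nabla u_j$ satisfies $\|z_j\|\le3\|Bx\|\le3\|x\|_K$, and its restriction to each piece $P$ lies in $\cS_P$. Hence
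\[
\|z\|_G^2\le\|x\|_K^2+2\sum_j\|z_j\|^2\le19L\|x\|_K^2 .
\]
Since $\hat y^Tz=\|x\|_K^2$, the Cauchy--Schwarz inequality gives the lower bound.

For the upper bound, let $z$ be arbitrary. Let $\delta_j$ be the distance from $z_j$ to the gradients on $\Gamma_j$, so that $\delta_L=0$. Let $\eta_j^2$ be the sum, over the pieces $P$ of $\Gamma_j$, of the squared distances from the restriction of $z$ to $\cS_P$. Then $\sum_j\eta_j^2\le\|z\|_G^2/r^2$.

Choose nearest points $(\nabla u_P,\nabla u_P')\in\cS_P$, and a potential $v$ on $\Gamma_{j+1}$ that attains $\delta_{j+1}$. Set $v=0$ at discarded terminals. Transfer the potential $v-u_P'$ from $P'$ to a potential $\phi_P$ on $P$, taking $\phi_P=0$ if $P'$ is empty and $P$ has no terminals. The potentials $u_P+\phi_P$ all agree with $v$ at the terminals, so they form a potential on $\Gamma_j$. Therefore
\[
\delta_j\le\eta_j+(1+1/L)(\delta_{j+1}+\eta_j),
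\]
and $\delta_0\le9\sum_j\eta_j\le9L^{1/2}\|z\|_G/r$.

Take $x$ with $\|z_0-Bx\|=\delta_0$. Then $\|x\|_K\le\|z_0\|_H+r\delta_0\le10L^{1/2}\|z\|_G$, and so
\[
\hat y^Tz=f^Tx+y^T(z_0-Bx)\le10L^{1/2}\bigl(\|f\|_{K^{-1}}+\|y\|/r\bigr)\|z\|_G .
\]
Maximizing over $z$ completes the proof.
\end{proof}

\section{Separators and elimination}
\label{sec:sep}
To \emph{tear} a wire is to replace its unknown by two unknowns, one for each of its blocks. The aim of this section is the following lemma.

\begin{lemma}\label{lem:dissect}
In $\tO(m\min\{r,m^{o(1)}\})$ operations one can sample a set $\cC$ of wires such that:
\begin{itemize}
\item each wire lies in $\cC$ with probability at most $1/(4r)$;
\item any matrix assembled from SPD matrices on the blocks, with the wires of $\cC$ torn, can be factored in $\tO(mr^{\omega-2})$ operations, after which each solve takes $\tO(m)$ operations.
\end{itemize}
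\end{lemma}

The graph $X$ need not be planar. We first show that it has cheap separators for all bounded costs. We then convert this existence statement into a sampling procedure.

\begin{lemma}\label{lem:sep}
There is a polylogarithmic $\Lambda_0$ with the following property. For all wire costs $c_e\in[0,1]$ and every set $U$ of at least two blocks, some set of wires of cost at most $\Lambda_0(\sum_ec_e)^{1/2}$ leaves, when removed, no component with more than $2|U|/3$ blocks of $U$.
\end{lemma}

\begin{proof}
Each vertex of $\Gamma_{j+1}$ arises by contracting at most $3(k+1)$ vertices of $\Gamma_j$, which we call its children. This makes the vertices of all levels into a forest. The descendants of a vertex in $\Gamma_0$ form a connected set, its \emph{cluster}. Two clusters meet only if one of the two vertices is an ancestor of the other, or they are equal.

For a block $\nu$, let $Y_\nu$ be the set of ends of its wires, and let $R_\nu$ be the union of their clusters. Elements and pieces are connected, and each vertex of $P'$ has a child in $P$. So $R_\nu$ is connected in $\Gamma_0$. Adjacent blocks have intersecting sets $R_\nu$. Each vertex lies in at most six sets $Y_\nu$, and $|Y_\nu|\le2\Delta$. Define
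\[
c'(v)=\frac1{6\Delta}\sum_{\nu:\,v\in Y_\nu}\ \sum_{e\ {\rm at}\ \nu}c_e .
\]
Then $c'(v)\le1$, and $W=\sum_vc'(v)\le\sum_ec_e$.

Call a vertex \emph{heavy} if its subtree has $c'$-cost greater than $1$, and \emph{light} otherwise. There are at most $LW$ heavy vertices, and none lies in $\Gamma_0$. The clusters of the maximal light vertices partition the vertices of $\Gamma_0$. Contracting these clusters gives a planar graph $\Gamma^*$.

For a vertex $v$ of $\Gamma^*$, let $c''(v)$ be the $c'$-cost of $v$, its descendants and its ancestors. At most $3(k+1)LW$ of these vertices have a parent, and for them $c''(v)\le L+1$. The others are roots with $c''(v)\le1$, and their costs sum to at most $W$. Hence $\sum_vc''(v)^2=O(kL^3W)$. Finally, put a unit mass at one vertex of $R_\nu$ for each $\nu\in U$.

A planar graph with nonnegative vertex masses and costs $c''$ has a vertex set $Z$ of cost $O((\sum_vc''(v)^2)^{1/2})$ whose removal leaves no component with more than two thirds of the mass \cite{Djidjev,ADGM}. Apply this to $\Gamma^*$, and remove all wires of every block $\nu$ for which $R_\nu$ meets a cluster of $Z$. For such a block, $Y_\nu$ contains a member of $Z$ or an ancestor or descendant of one. So the removed wires cost at most $6\Delta\sum_{v\in Z}c''(v)$.

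These blocks are now isolated. For any other component, the union of its sets $R_\nu$ is connected and avoids the clusters of $Z$. It therefore lies in one component of $\Gamma^*-Z$.
\end{proof}

For a function $\pi$ on the blocks, write $|\pi|_e$ for the absolute difference of its values at the ends of the wire $e$. The next lemma is a standard form of flow duality.

\begin{lemma}\label{lem:route}
Let $X'$ be an induced subgraph of $X$ with $N$ blocks, and let $U_1,U_2$ be disjoint sets of $h$ of its blocks. Let $c$ and $D$ be positive integers bounded by a polynomial in $m$, and let $0<\eta<1$. In $\tO(N\min\{D,m^{o(1)}\})$ operations one can find one of the following:
\begin{itemize}
\item[\rm(a)] a matching between $U_1$ and $U_2$ with at least $(1-\eta)h$ pairs, which can be joined by paths in $X'$ of total length at most $Dh$ that use each wire at most $c\log_2(2D)$ times;
\item[\rm(b)] a function $\pi$ from the blocks of $X'$ to $\{0,\ldots,D\}$, equal to $0$ on at least $\eta h$ blocks of $U_1$ and to $D$ on at least $\eta h$ blocks of $U_2$, with $\sum_e(|\pi|_e-1)_+\le Dh/c$.
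\end{itemize}
\end{lemma}

\begin{proof}
We give one method for each term of the minimum.

In the first method, a wire that has been used $i$ times has length $\ell_e=2^{\lfloor i/c\rfloor}$. While some unmatched blocks of $U_1$ and $U_2$ are joined by a path of length at most $D$, match them along it. Distances up to $D$ from the unmatched part of $U_1$ can be maintained in $\tO(ND)$ operations in total \cite{ES,King}. No wire is used more than $c\log_2(2D)$ times. Also $c\sum_e(\ell_e-1)$ is at most the sum of the lengths of the paths when they were chosen, which is at most $Dh$. If too few pairs are matched for (a), let $\pi$ be the distance from the unmatched part of $U_1$, truncated at $D$. Since $|\pi|_e\le\ell_e$, we obtain (b).

In the second method, give each direction of each wire capacity $c$ and cost $1$. Add a new vertex $o$, with arcs of cost $0$ to $U_1$ and arcs of cost $-D$ from $U_2$, all of capacity $1$. An integral minimum cost circulation $\varphi$ and integral optimal potentials $\pi$, with $\pi(o)=0$, can be found in almost linear time \cite{CKLPPS}. The cost of $\varphi$ is at most zero, so its total length in $X'$ is at most $Dh$.

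If $\varphi$ carries at least $(1-\eta)h$ units, we obtain (a). The flow in $X'$ is acyclic, so the pairs can be found by passing lists of sources along a topological order, using balanced search trees to split and join the lists.

Otherwise we use complementary slackness. It gives $\pi\le0$ at the unused blocks of $U_1$ and $\pi\ge0$ at the used ones. Likewise $\pi\ge D$ at the unused blocks of $U_2$ and $\pi\le D$ at the used ones. Moreover, $\pi$ increases along each arc of $X'$ that carries flow, and each wire with $|\pi|_e>1$ is saturated. Summing over the arcs of $X'$,
\[
c\sum_e(|\pi|_e-1)_+\le\sum_{(a,b)}\varphi_{ab}\,(\pi(b)-\pi(a))\le Dh .
\]
Truncating $\pi$ to $[0,D]$ gives (b).
\end{proof}

\begin{lemma}\label{lem:split}
There is a polylogarithmic $\Lambda$ with the following property. Let $X'$ be an induced subgraph of $X$ with $N$ blocks, let $U$ be a set of at least two of them, and let $s=O(m)$ be a positive integer. In $\tO(N\min\{s,m^{o(1)}\})$ operations one can split $X'$ at random into two sides, and mark some of the crossing wires, so that:
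\begin{itemize}
\item each side has at least $|U|/\Lambda$ blocks of $U$;
\item at most $\Lambda s$ crossing wires are unmarked, and at most $\Delta N/s$ are marked;
\item each wire is marked with probability at most $1/s$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the cut-matching game of Khandekar, Rao and Vazirani \cite{KRV} on $2h$ blocks of $U$, where $h=\lfloor|U|/2\rfloor$. In each of $T=O(\log^2m)$ rounds, their randomized strategy spends $\tO(h)$ operations to propose a bisection, and it receives a perfect matching across that bisection. Whatever the replies are, the following holds with probability at least $1/2$: every set of $j\le h$ of the $2h$ blocks is left by at least $j/2$ edges of the matchings.

Put $D=2s$, $\eta=1/(6T)$ and $c=\lfloor h/(\Lambda_1s)\rfloor$, where $\Lambda_1$ is a polylogarithmic number fixed below. If $c=0$, take $h$ blocks of $U$ as one side and mark nothing. At most $\Delta\Lambda_1s$ wires cross, as required.

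If $c\ge1$, answer each bisection by Lemma~\ref{lem:route}, completing the matching arbitrarily in case (a). Suppose that (a) occurs in all rounds. The paths then load each wire at most $\hat c=Tc\log_2(2D)$ times, and their total load is at most $TDh$. Apply Lemma~\ref{lem:sep} to the $2h$ blocks, with the loads divided by $\hat c$ as costs. It gives a set of wires of total load at most
\[
\Lambda_0(\hat c\,TDh)^{1/2}\le\Lambda_0Th\bigl(2\log_2(2D)/\Lambda_1\bigr)^{1/2}<h/6,
\]
if $\Lambda_1$ is large enough. The remaining components can be grouped into two sets, each with at least $2h/3$ of the $2h$ blocks. Fewer than $h/6+T\eta h=h/3$ matching edges join these sets, so the strategy has failed. Thus each game reaches case (b) with probability at least $1/2$, and we repeat the game until it does.

Given $\pi$ from (b), each $\tau\in\{1,\ldots,D\}$ defines the sides $\{\pi<\tau\}$ and $\{\pi\ge\tau\}$. Each side has at least $\eta h$ blocks of $U$. Mark the crossing wires with $|\pi|_e=1$. Summed over $\tau$, there are at most $\Delta N/2$ marked wires and at most $2Dh/c$ unmarked crossing wires. So for at least half of the values of $\tau$, at most $\Delta N/s$ wires are marked and at most $8h/c\le16\Lambda_1s$ crossing wires are unmarked. Choose $\tau$ uniformly among these values. A wire is marked for at most one $\tau$, and hence with probability at most $2/D=1/s$.
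\end{proof}

{\em Proof of Lemma~$\ref{lem:dissect}$.}
Let $N_0$ be the number of blocks, and put $i^*=\lceil\log_2N_0\rceil$ and $\delta=1/(10i^*)$. Define
\[
N_i=2^{-i}N_0,\qquad s^*=\lceil8ri^*\Lambda/\delta\rceil,\qquad s_i=\min\{s^*,\lceil N_i^{1/2}\rceil\}.
\]
We build a binary tree of sets of blocks, of depth $i^*$, whose root contains all blocks. Each wire that joins two siblings will be either torn or \emph{kept}. For a set $V$ in the tree, let $\partial V$ consist of its blocks that have a kept wire leaving $V$.

Let $V$ have depth $i<i^*$. For $U=V$, and separately for $U=\partial V$, partition $V$ as follows. While some part has more than $\max(1,\delta|U|)$ blocks of $U$, split it by Lemma~\ref{lem:split} with $s=s_i$, balancing the blocks of $U$ that it contains. Every part so produced has at least $\delta|U|/\Lambda$ blocks of $U$. So at most $\Lambda/\delta$ splits occur for each $U$.

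Take the common refinement of the two partitions. Its parts can be distributed between two children of $V$ so that each child receives at most $(1/2+\delta)|U|+1$ blocks of $U$, for both sets $U$. Indeed, the fractional assignments that halve both sets form a polytope. A vertex of this polytope has at most two fractional coordinates, and we round them to the nearest integer. Since $(1+2\delta)^{i^*}=O(1)$, every set of depth $i$ has $O(N_i)$ blocks.

A wire joining the two children crosses one of the splits. Put it in $\cC$ if $s_i=s^*$ and some split marked it, and keep it otherwise. A given wire takes part in at most $2i^*\Lambda/\delta$ splits over the whole tree. So it enters $\cC$ with probability at most $1/(4r)$. The splits at each depth cost $\tO(m\min\{r,m^{o(1)}\})$ operations.

Only $\tO(s_i)$ wires are kept between the two children. If $s_i=s^*$, this is the bound on unmarked wires. Otherwise $s_i\ge N_i^{1/2}$, and each split marks only $O(\Delta N_i/s_i)=\tO(s_i)$ wires. The largest size $b_i$ of $\partial V$ at depth $i$ therefore satisfies
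\[
b_0=0,\qquad b_{i+1}\le0.6\,b_i+\tO(s_i).
\]
We have $s_j\le2\cdot2^{(i-j)/2}s_i$ for $j\le i$, and $0.6\sqrt2<1$. It follows that $b_i=\tO(s_i)$.

Now eliminate from the leaves to the root. A leaf has $O(1)$ blocks, and there we eliminate all unknowns private to it, including the copies of torn wires. At any other set $V$ we eliminate the wires kept between its children. The dense matrix involved is indexed by these wires and by the kept wires leaving $V$, so its order is $\tO(s_i)$. Since $2^is_i^2=O(m)$, the factorization costs
\[
\sum_i2^i\,\tO(s_i^\omega)=\tO\bigl(m(s^*)^{\omega-2}\bigr)=\tO(mr^{\omega-2})
\]
operations, and a solve costs $\sum_i2^i\,\tO(s_i^2)=\tO(m)$.
\qquad\endproof

\section{The second reduction}
\label{sec:second}
We now reduce systems in $G$ to torn systems.

\begin{lemma}\label{lem:tear}
Within the operation bound of Theorem~$\ref{thm:main}$, one can build a symmetric operator $W$ that is applied in $\tO(m)$ operations and satisfies $\frac12G^{-1}\preceq W\preceq\frac32G^{-1}$ with probability at least $1-1/(2m)$.
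\end{lemma}

\begin{proof}
Give every wire two \emph{halves}, one in each of its blocks. Let $\cG$ be the block diagonal matrix on the halves whose blocks are the $G_\nu$. Let $J$ exchange the two halves of every wire, and put
\[
S=(rI-\cG)(rI+\cG)^{-1}.
\]
Since $I\preceq\cG\preceq r^2I$, we have $\|S\|\le(r-1)/(r+1)$, and so $1-\|S\|^2\ge1/r$. For a set $\cC$ of wires, let $Q$ be the coordinate projector onto their halves. The matrices
\[
\Phi=I-JS,\qquad \Phi_\cC=I-(I-Q)JS
\]
are invertible, and $\|\Phi^{-1}\|\le r$.

Substitute $a=(rI+\cG)v$ in the system $\Phi_\cC a=g$. On a half of a wire in $\cC$, the equation reads $rv+\cG v=g$. On any other wire, with halves $+$ and $-$, the two equations are equivalent to
\begin{equation}
v_+-v_-=\frac{g_+-g_-}{2r},\qquad(\cG v)_++(\cG v)_-=\frac{g_++g_-}2. \label{halves}
\end{equation}
After subtracting the known jumps from $v$, this is the system assembled from the $G_\nu$ with $\cC$ torn and with $r$ added to the diagonal on the torn halves. So Lemma~\ref{lem:dissect} lets us apply $\Phi_\cC^{-1}$ in $\tO(m)$ operations.

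Equation (\ref{halves}) with $\cC$ empty also shows how to solve $Gz=y$. Copy each entry $y_e$ to both halves of $e$ to form $g$, and solve $\Phi a=g$. Then both halves of $e$ in $(rI+\cG)^{-1}a$ equal $z_e$.

Sample $\cC$ by Lemma~\ref{lem:dissect}, and consider the step $a\leftarrow a+\Phi_\cC^{-1}(g-\Phi a)$. It changes an error $\xi$ into $\xi'=\Phi_\cC^{-1}QJS\xi$. Equivalently,
\[
\xi'=(I-Q)JS\xi'+QJS\xi .
\]
The two terms on the right are orthogonal, so $(1-\|S\|^2)\|\xi'\|^2\le\|QJS\xi\|^2$. For fixed $\xi$ this gives
\[
\E\|\xi'\|^2\le r\,\E\|QJS\xi\|^2\le\tfrac14\|\xi\|^2 .
\]

Perform $q$ such steps, with independent samples $\cC$ that are drawn and factored once. The error propagation matrix $\Xi$ satisfies $\E\|\Xi\|_F^2=O(m4^{-q})$. For $q=O(\log(mr))$, Markov's inequality gives $\|\Xi\|\le1/(4r^2)$ with probability at least $1-1/(2m)$. In that event the same $q$ factorizations serve all right-hand sides.

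Starting from $a=0$, and averaging the two halves of $(rI+\cG)^{-1}a$ at the end, defines a linear map $W_0$ of $y$. We have $\|\Phi^{-1}\|\le r$ and $\|(rI+\cG)^{-1}\|\le1/r$, while copying and averaging have norms $\sqrt2$ and $1/\sqrt2$. Hence $\|W_0-G^{-1}\|\le\|\Xi\|\le1/(4r^2)$. Since $G^{-1}\succeq I/(2r^2)$, the operator $W=(W_0+W_0^T)/2$ satisfies the stated bounds. The transpose is applied by running the transposed linear steps in reverse order.
\end{proof}

\section{Preconditioning strategy summary}
\label{sec:summary}
We can now prove Theorem~\ref{thm:main}. Return to the matrix $H$ of (\ref{fact}), and put
\[
\alpha=\frac{r^2-1}{\rho^2-1},\qquad H_r=I+\alpha(H-I),\qquad K_r=B^TH_rB .
\]
Then $I\preceq H_r\preceq r^2I$ and $\alpha H\preceq H_r\preceq H$. Since $r\ge2$,
\begin{equation}
\kappa(K,K_r)\le1/\alpha\le\frac{4\rho^2}{3r^2}. \label{shift}
\end{equation}

Build $G$ from $H_r$, and build $W$ by Lemma~\ref{lem:tear}. Let $W_{00}$ be the principal submatrix of $W$ on $E_0$. By Section~\ref{sec:support} we can also build a symmetric $Z$, applied in $\tO(m)$ operations, such that
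\[
\|I-\bar K^{1/2}Z\bar K^{1/2}\|\le1/(2r)
\]
with probability at least $1-1/(2m)$.

For any $f$, put $y=BZf$. Because $\bar K\preceq K_r\preceq r^2\bar K$,
\[
\|y\|\le\tfrac54\|f\|_{\bar K^{-1}}\le\tfrac54r\|f\|_{K_r^{-1}},\qquad
\|B^Ty-f\|_{K_r^{-1}}\le\frac{\|f\|_{\bar K^{-1}}}{2r}\le\tfrac12\|f\|_{K_r^{-1}} .
\]
Lemmas~\ref{lem:lift} and \ref{lem:tear} now give, with an absolute constant $C_0$,
\[
(C_0L)^{-1}K_r^{-1}\preceq ZB^TW_{00}BZ\preceq C_0L\,K_r^{-1}.
\]
By (\ref{rich}), $O(L^2)$ Richardson steps define a symmetric $M^{-1}$ with $\frac13K_r^{-1}\preceq M^{-1}\preceq K_r^{-1}$. This operator is applied in $\tO(m)$ operations. Together with (\ref{shift}) we obtain $\kappa(K,M)\le4\rho^2/r^2$, which proves the theorem.

\section{Mean element quality}
\label{sec:mean}
The proof of Theorem~\ref{thm:mean} adapts the accelerated Laplacian solver of Lee and Sidford \cite{LeeSidford}, which builds on \cite{KOSZ}. We weight the spanning tree by the distortions and use the sampling rule of \cite{AQRY}.

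Let $R=\sum_t\rho_t$. Merge the Dirichlet nodes into one root, and replace each arc of element $t$ by $\lceil\rho_t\rceil$ parallel copies whose length is the reciprocal of its weight. This multigraph has $O(R)$ edges. By \cite{EEST}, a spanning tree of total stretch $\tO(R)$ can be found in $\tO(R)$ operations. Let $K_T$ be the Laplacian of this tree, with the original weights and with the root removed. Then $K_T\preceq\bar K\preceq K$. The total stretch of the arcs of element $t$ is $\sigma_t={\rm tr}(B_tK_T^{-1}B_t^T)$, and $\sum_t\rho_t\sigma_t=\tO(R)$.

Since $K\preceq K+K_T\preceq2K$, it suffices to solve systems $(K+K_T)x=f$ with root mean square relative error $1/4$. Iterative refinement then reduces the root mean square error for $K$ by a factor $3/4$ per step. After $O(\log(m/\epsilon))$ steps, Markov's inequality gives the theorem.

Factor each $H_t$ to write $K=Y^TY$. The solution is $x=K_T^{-1}(f-Y^Tz)$, where $z=Yx$ solves
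\[
\Psi z=YK_T^{-1}f,\qquad\Psi=I+YK_T^{-1}Y^T\succeq I .
\]
A row $i$ that belongs to element $t$ has $\Psi_{ii}\le1+\rho_t^2\sigma_t$. Hence
\[
\sum_i\Psi_{ii}^{1/2}\le(l-1)\sum_t\rho_t(1+\sigma_t)=\tO(R),\qquad\|\Psi\|\le{\rm tr}\,\Psi=\tO(R^2).
\]
Starting from zero, accelerated coordinate descent finds $\tilde z$ with $\E\|\tilde z-z\|_\Psi^2\le\delta\|z\|_\Psi^2$ in $O(\sum_i\Psi_{ii}^{1/2}\log(1/\delta))$ steps \cite[Theorem 5.1]{AQRY}. The resulting $\tilde x=K_T^{-1}(f-Y^T\tilde z)$ satisfies
\[
\|\tilde x-x\|_{K+K_T}^2=(\tilde z-z)^T(\Psi-I)\Psi(\tilde z-z)\le\|\Psi\|\,\|\tilde z-z\|_\Psi^2 .
\]
Also $\|z\|_\Psi^2\le\|\Psi\|\,\|x\|_K^2$. So it suffices to take $\delta=(4\,{\rm tr}\,\Psi)^{-2}$, and $\tO(R)$ steps are needed.

Each step recombines two vectors by a fixed invertible $2\times2$ matrix, evaluates one coordinate of the gradient, and changes one coordinate of each vector. As in \cite{LeeSidford}, we store the accumulated $2\times2$ matrix separately from two underlying vectors. For each underlying vector $v$ we need $O(1)$ entries of $K_T^{-1}Y^Tv$ per step, while $O(1)$ entries of $Y^Tv$ change. A change adds flow along a path to the root, and a query sums the potential drops along such a path. The tree structure of \cite{KOSZ} does both in $O(\log n)$ operations. This proves Theorem~\ref{thm:mean}.

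\section{Comparison with dense systems}
\label{sec:dense}
The following reduction, in the spirit of \cite{KZ}, indicates what an improvement of Corollary~\ref{cor:main} would entail.

\begin{theorem}\label{thm:dense}
Consider linear triangles on a uniform mesh of a square, with Dirichlet conditions on two opposite sides and elementwise constant tensors $I\preceq\Theta\preceq\rho^2I$. Suppose that all such systems with $\rho\le m^{O(1)}$ can be solved to accuracy $1/10$ in $m^{1+o(1)}\rho^\beta$ operations. Then every real $N\times N$ system $A\xi=b$ with singular values in $[1/\chi,1]$, where $\chi\le N^{O(1)}$ is given, can be solved to relative error $\epsilon$ in $N^{2+\beta+o(1)}\chi^\beta\log(1/\epsilon)$ operations.
\end{theorem}

These elements have distortion $O(\rho)$. For $\chi=N^{\omega-2}$, elimination and conjugate gradients on the normal equations both take about $N^\omega$ operations, and we know of no method with a smaller exponent. Any $\beta<\gamma$ would give the exponent $2+(\omega-1)\beta<\omega$. The theorem is a reduction and does not give an unconditional lower bound.

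\begin{proof}
Multiply the columns of $A$ by random signs. By Hoeffding's inequality, with probability at least $1/2$ all sums $\sum_{j'>j}A_{ij'}$ are $O(\sqrt{\log N})$ in absolute value, and this can be checked. After scaling $A$, which increases $\chi$ by a factor $O(\sqrt{\log N})$, we may assume that
\[
\pi_{ij}=1-\sum_{j'>j}A_{ij'}\in[1/2,3/2]\qquad(1\le i\le N,\ 0\le j\le N).
\]

Divide a square into $N\times N$ unit cells. Cut each cell into four corner triangles and four inner triangles, using its center and its edge midpoints. In cell $(i,j)$, denote the nodal value at the center by $s_{ij}$. Denote the values at the top, bottom, left and right midpoints by $x_{i-1,j}$, $x_{ij}$, $y_{i,j-1}$ and $y_{ij}$. The left and right sides of the square are Dirichlet, so $y_{i0}=y_{iN}=0$. These values form a vector $v$ of $3N^2$ unknowns. Let $Fv$ list the $3N^2$ quantities
\begin{eqnarray*}
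g^1_{ij}&=&2s_{ij}-x_{i-1,j}-y_{i,j-1},\\
g^2_{ij}&=&x_{ij}+y_{i,j-1}-2s_{ij},\\
g^3_{ij}&=&\pi_{ij}y_{ij}-\pi_{i,j-1}(2s_{ij}-x_{i-1,j})-A_{ij}x_{i-1,j}.
\end{eqnarray*}
Each quantity involves the nodes of a different inner triangle and has bounded coefficients that sum to zero. It is therefore a bounded multiple of a directional derivative on that triangle. Adding a rank one term to $\Theta=I$ on each such triangle gives the stiffness matrix $K=K_0+\tau^2F^TF$, for any $\tau\ge1$. Here $\|K_0\|=O(1)$ and $\rho=O(\tau)$, and the cell corners occur only in $K_0$.

Put $p_{ij}=g^1_{ij}+g^2_{ij}$ and $q_{ij}=g^3_{ij}+\pi_{i,j-1}g^1_{ij}$. Then
\[
x_{ij}-x_{i-1,j}=p_{ij},\qquad\pi_{ij}y_{ij}-\pi_{i,j-1}y_{i,j-1}=A_{ij}x_{i-1,j}+q_{ij}.
\]
Let $\xi=(x_{0j})_j$, and let $A^{(j)}$ be $A$ with the columns after the $j$th set to zero. Summation gives
\begin{equation}
\pi_{ij}y_{ij}=(A^{(j)}\xi)_i+\sum_{i'<i}(A^{(j)}p_{i'\cdot})_i+\sum_{j'\le j}q_{ij'} . \label{sum}
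\end{equation}
Since $\|A^{(j)}\|\le1$, the last two terms, as vectors in $i$, have norm $O(\sqrt N)\|Fv\|$. The case $j=N$ then gives $\|\xi\|=O(\chi\sqrt N)\|Fv\|$. The same bound follows for every row of $x$ and every column of $y$, and $s$ is recovered from $g^1$. Thus $F$ is invertible and $\|F^{-1}\|=O(N\chi)$.

Take $\tau$ to be a large constant times $N\chi$. The Schur complement $\Sigma$ of $K$ on $v$ then satisfies $\tau^2F^TF\preceq\Sigma\preceq1.1\,\tau^2F^TF$. A solve with $K$ gives a solve with $\Sigma$ to the same accuracy. So $O(\log(N\chi/\epsilon))$ steps of iterative refinement on the normal equations solve $Fv=g$ to relative error $\epsilon/(N\chi)^{O(1)}$. Choose $g^3_{iN}=-b_i$, and set all other entries of $g$ to zero. Then (\ref{sum}) with $j=N$ says that $A\xi=b$. Since $m=8N^2$ and $\rho=N^{1+o(1)}\chi$, the bound follows.
\end{proof}

\section{Open questions}
In three dimensions we have only Theorem~\ref{thm:mean}. Tearing a cubic grid into cubes of side $r$ produces $\Theta(r)$ fill per unknown, which cancels the saving in iterations. Can the exponent of $\rho$ be lowered there by other means?

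In two dimensions it is natural to ask for a common strengthening of our two bounds, with cost about $\sum_t\rho_t^\gamma$. Also, Theorem~\ref{thm:dense} uses anisotropic coefficients. It leaves open a better bound for the Poisson equation on an arbitrary triangulation of a convex domain.

Finally, the logarithmic factors in our construction are large, and we have not analyzed rounding errors. It would be useful to know whether random tearing can be applied to a conventional multigrid hierarchy with a similar guarantee.

\end{document}
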